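# Safety at the Minimax Price: Zero Constraint Violation and Regret Linear in the Variation with One Oracle Call per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax dynamic regret of safe Online Convex Optimization (OCO) with a slowly changing constraint. Let $V$ be the total variation of the losses and constraints. Using two Lagrangian minimizations per round, Hamoud, Usmanova and Levy (2025) obtained zero violation with regret $O(\sqrt{VT})$ for smooth strongly convex losses and $O(V^{1/7}T^{6/7})$ for smooth convex losses. We obtain zero violation with regret $O(1+V)$ using one minimization per round. The bound requires neither smoothness nor strong convexity, contains no logarithm, and is independent of the dimension. A lower bound matches it up to a universal constant. We also treat $m$ constraints with $k$ minimizations per round, given a start with a safety margin. The regret then grows by a factor $O(1+m\log(2m)/k)$, and a factor $\Omega(m/k)$ is necessary for deterministic algorithms.

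## 1 INTRODUCTION

In safe online learning, each action must satisfy a constraint that is revealed only after the action is taken. This is possible when the constraint moves slowly. Hamoud et al. (2025) formalized the setting by letting the constraint change by at most $\delta$ per round. They measure regret against the best feasible action of each round, in terms of the loss variation $V_{f,T}$ and the constraint variation $V_{g,T}=\delta T$.

After one constrained solve at the start, their algorithm uses only a *weak oracle*, which minimizes the Lagrangian for a given multiplier. Their main result (Theorem 3 of that paper) is zero violation with regret $O(\sqrt{VT})$, where $V=V_{f,T}+V_{g,T}$. The proof relies on the curvature of the dual function, and the rate degrades sharply without strong convexity. They leave lower bounds open. We therefore ask:

> *What is the smallest regret compatible with zero violation, and can the weak oracle attain it without curvature?*

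We answer both parts. Let $B$ bound the range of each loss, and let $G>\delta$ be the Slater margin. For one constraint, the minimax regret is
$$\Theta\Big(\min\Big\{BT,\ B+V_{f,T}+\frac BG V_{g,T}\Big\}\Big),$$
with universal constants. The upper bound (Theorem 3) uses one weak oracle call per round and holds for all continuous convex functions. The lower bound (Theorem 4) holds even for smooth strongly convex losses and unlimited computation.

| | Losses | Constraint | Oracle use | Regret |
|---|---|---|---|---|
| Hamoud et al. | smooth, strongly convex | smooth, convex | one constrained solve, then 2 weak calls per round | $O(\sqrt{VT})$ |
| Hamoud et al. | smooth, convex | smooth, convex | same | $O(V^{1/7}T^{6/7})$ |
| Theorems 3 and 4 | convex | convex | 1 weak call per round | $\Theta(1+V)$ for $V\le T$ |

For $V=\sqrt T$, for instance, the rates $T^{3/4}$ and $T^{13/14}$ both become $\sqrt T$. The method also handles $m$ constraints, given a start with a margin and small enough $\delta$ (Theorem 2). Its dependence on $m$ is optimal among deterministic algorithms up to a factor $\log(2m)$ (Theorem 5).

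Technically, we replace curvature by learned information about the dual function. For each dyadic accuracy, the algorithm stores an ellipsoid that describes the set of multipliers with that accuracy. We show that **(i)** an accurate ellipsoid lets us shrink the duality gap by a constant factor, at a cost independent of the current gap, and **(ii)** if the ellipsoids are refreshed on a clock that advances with the gap, then the total cost of inaccurate ellipsoids is proportional to the variation.

**Related Work.** Most of constrained OCO bounds the violation without eliminating it (Mahdavi et al., 2012; Guo et al., 2022). This includes other work on slowly changing constraints. Kolev et al. (2023) obtain a decaying violation per round. Liu et al. (2026) obtain static regret $O(\sqrt T+\delta T)$ with violation $O(\sqrt{\delta T}+\delta T)$. Hutchinson and Alizadeh (2025) keep every action feasible for a fixed constraint. To our knowledge, the bounds of Hamoud et al. (2025) are the best available in the present setting. We take from them the model, the weak oracle, and the idea of tightening the constraint to absorb its drift.

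On a fixed feasible set, playing the previous minimizer gives regret $O(1+V_{f,T})$ (Jadbabaie et al., 2015; Zhao and Zhang, 2021). The latter paper attains this rate with several gradient steps per round for smooth strongly convex losses. Without strong convexity, the gradient method of Kamijima et al. (2026) has asymptotic error $O(\epsilon^{2/3})$ per round under drift $\epsilon$. These results do not involve moving constraints.

Our subroutines combine classical tools: the center-of-gravity method (Levin, 1965; Newman, 1965), shallow cuts (Grötschel et al., 1988), rounding a body by a large inscribed simplex (Lenstra, 1983), and primal recovery from dual cuts (Dantzig and Wolfe, 1960; Nemirovski et al., 2010). Dyadic schedules are familiar from adaptive regret (Hazan and Seshadhri, 2009), and our accounting uses the queue recursion of Lindley (1952). The new element is the maintenance of dual level sets at all scales, which removes the logarithm of the accuracy from the cost of cutting planes.

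## 2 PROBLEM STATEMENT

In round $t\in[T]$ the learner plays $x_t\in\mathcal X\subset\mathbb R^D$. A loss $f_t:\mathcal X\to\mathbb R$ and constraints $g_t:\mathcal X\to\mathbb R^m$ are then revealed. Write $\bar g_t=\max_i g_{t,i}$. The learner is *safe* if $\bar g_t(x_t)\le0$ for every $t$. Its regret is
$$\mathcal R_f(T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad x_t^*\in\arg\min\{f_t(x):x\in\mathcal X,\ \bar g_t(x)\le0\}.$$
For any round $t$ already revealed, the learner may evaluate $f_t$ and $g_t$, and may call the weak oracle
$$O_t(\lambda)\in\arg\min_{x\in\mathcal X}\ f_t(x)+\langle\lambda,g_t(x)\rangle,\qquad\lambda\in\mathbb R^m_+ .$$
Ties are broken arbitrarily.

**Notation and Definitions.** We write $\|\cdot\|_\infty$ for the supremum norm and $(a)_+=\max\{a,0\}$. A *body* is a compact convex subset of $\mathbb R^m$ with nonempty interior, and $\rho(P)=\operatorname{vol}(P)^{1/m}$. All ellipsoids are nondegenerate and centered at the origin. We fix
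$$q=2(m+1),\qquad n=\lceil60\,m\ln q\rceil,\qquad N=5n+3m+8=O(m\log(2m)).$$

**Assumptions.**

**Assumption 1.** The set $\mathcal X$ is compact and convex. All $f_t$ and $g_{t,i}$ are continuous and convex, and $\max f_t-\min f_t\le B$ for some $B>0$.

**Assumption 2.** For all $i$ and all $t\ge2$, $\|g_{t,i}-g_{t-1,i}\|_\infty\le\delta$. We put $V_{g,T}=\delta T$.

**Assumption 3.** $\sum_{t=2}^T\|f_t-f_{t-1}\|_\infty\le V_{f,T}$.

**Assumption 4.** There is $G>\delta$ such that every round has a point $x_t^0\in\mathcal X$ with $\bar g_t(x_t^0)\le-G$. We put $\hat\lambda=B/G$.

**Assumption 5.** A point $x_1\in\mathcal X$ with $\bar g_1(x_1)\le0$ is given.

The learner knows $B$, $G$ and $\delta$. It does not need $T$, $V_{f,T}$ or the points $x_t^0$. The setting of Hamoud et al. (2025) has $m=1$ and $B=L_fR$, where $L_f$ is the Lipschitz constant of the losses and $R$ is the diameter of $\mathcal X$.

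Safety cannot be guaranteed when $\delta>G$. To see this, take the simplex in $\mathbb R^D$, $g_1\equiv-G$, and $g_2(x)=-G+\delta(1-x^{(i)})$, where $i$ indexes a smallest coordinate of $x_2$. Then $g_2(x_2)>0$ for large $D$.

**Preliminaries.** Let $\Lambda=4B/G$ and $\Delta=\{\lambda\in\mathbb R^m_+:\|\lambda\|_1\le\Lambda\}$. A *Lagrangian* is a function on $\mathcal X\times\Delta$ of the form
$$\mathcal L[t,c](x,\lambda)=f_t(x)+\langle\lambda,g_t(x)+c\mathbf 1\rangle,\qquad 0\le c\le G.$$
For $\mathcal L=\mathcal L[t,c]$, define
$$d(\lambda)=\min_x\mathcal L(x,\lambda),\qquad d^*=\max_\Delta d,\qquad F(x)=\max_{\lambda\in\Delta}\mathcal L(x,\lambda)=f_t(x)+\Lambda(\bar g_t(x)+c)_+ .$$
The *gap* of a pair $(z,\lambda)$ is $F(z)-d(\lambda)$. By weak duality it is at least $d^*-d(\lambda)$. Also,
$$\min f_t=d(0)\le d^*\le F(x_t^0)\le\min f_t+B.\tag{1}$$

To *query* $\nu\in\Delta$ is to obtain $y=O_t(\nu)$ and evaluate $f_t(y)$ and $g_t(y)$. This gives $d(\nu)$ and a slope $b=g_t(y)+c\mathbf 1$ with
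$$d(\mu)\le\mathcal L(y,\mu)=d(\nu)+\langle b,\mu-\nu\rangle\qquad\text{for all }\mu\in\Delta.\tag{2}$$

For $h>0$, the level set $K(h)=\{\lambda\in\Delta:d(\lambda)\ge d^*-h\}$ is a body, because $d$ is continuous and concave. The *misfit* $\operatorname{mis}(E,K)$ of an ellipsoid $E$ to a body $K$ is the least $\varepsilon\ge0$ such that
$$K-K\subseteq q^{\varepsilon}E\qquad\text{and}\qquad\rho(E)\le q^{3+\varepsilon}\rho(K).$$
Zero misfit means that $E$ covers $K$ when centered at any point of $K$, and has comparable volume. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $\lambda^*$ maximize $d$ on $\Delta$.*

*(a) For $\alpha\ge1$, $K(\alpha h)\subseteq\lambda^*+\alpha(K(h)-\lambda^*)$.*

*(b) $\operatorname{mis}(E,K(h/2))\le\operatorname{mis}(E,K(h))+1/2$.*

*(c) Suppose a Lagrangian $\mathcal L'$, with level sets $K'$, satisfies $\|\mathcal L'-\mathcal L-a\|_\infty\le v$ for some constant $a$. Then $\operatorname{mis}(E,K'(h))\le\operatorname{mis}(E,K(h))+2v/h$.*

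For a body $P$ with centroid $c_P$ and a point $p\in P$, define the *probe point*
$$\pi_P(p)=c_P+\frac{p-c_P}{m+1}.$$
The centroid is itself a probe point. After querying a probe point $\nu$ with slope $b\ne0$, to *cut* is to replace $P$ by $\{\mu\in P:\langle b,\mu-\nu\rangle\ge0\}$. Probe points are interior, so the result is again a body.

**Lemma 2.** *Any $n$ successive cuts multiply $\rho(P)$ by at most $q^{-8}$.*

## 3 OUR APPROACH

### 3.1 Warm Up

The target rate is easy to reach if constrained problems can be solved exactly. The naive algorithm of Hamoud et al. (2025) plays $x_t\in\arg\min\{f_{t-1}(x):\bar g_{t-1}(x)\le-\delta\}$. We analyze it by adapting the known argument for playing the previous minimizer.

**Proposition 1.** *The naive algorithm is safe, and $\mathcal R_f(T)\le B+2V_{f,T}+2\hat\lambda V_{g,T}$.*

*Proof.* Safety follows from Assumptions 2 and 5. Let $t\ge2$ and $\alpha=2\delta/(G+\delta)$. Since $\bar g_{t-1}(x_t^*)\le\delta$, the point $(1-\alpha)x_t^*+\alpha x_{t-1}^0$ satisfies $\bar g_{t-1}\le-\delta$. Hence $f_{t-1}(x_t)\le f_{t-1}(x_t^*)+\alpha B$. The regret of round $t$ is therefore at most $2\hat\lambda\delta+2\|f_t-f_{t-1}\|_\infty$, and round 1 costs at most $B$. ∎

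Simulating one constrained solve by bisection takes a number of weak calls that grows with the logarithm of the accuracy. Spreading these calls over several rounds puts the same factor into the regret. A warm start does not remove this factor by itself, because without curvature a nearly optimal multiplier can be far from the optimal one.

### 3.2 An Approach Based on Dual Level Sets

**Two Subroutines.** Each subroutine takes a Lagrangian $\mathcal L$, a scale $h>0$, a multiplier $\lambda\in K(h)$, and an ellipsoid $E$. Each begins by querying $\lambda$ and setting
$$P=\Delta\cap(\lambda+q^3E),\qquad C=\{\mu\in\Delta:d(\mu)\ge d(\lambda)-h\}.$$
One query decides membership in $C$, and $K(h)\subseteq C\subseteq K(2h)$.

> **Algorithm 1: Reshape$(\mathcal L,\lambda,h,E)$**
>
> Set $r=0$. While $r<m$ and fewer than $n$ cuts have been made:
> 1. Choose a unit vector $u$ orthogonal to $\nu_1-\lambda,\dots,\nu_r-\lambda$.
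> 2. Query a probe point $\nu$ of $P$ that maximizes $|\langle u,\nu-\lambda\rangle|$.
> 3. If $\nu\in C$, increase $r$ by one and set $(\nu_r,u_r)=(\nu,u)$. Otherwise cut.
>
> Return $2mJ$, where $J$ is an ellipsoid with $p+J\subseteq P\subseteq p+mJ$ for some $p$.

Such a $J$ exists for every body, by the theorem of John (1948).

**Lemma 3.** *Reshape makes at most $n+m+1$ queries. Its output $E'$ satisfies $\operatorname{mis}(E',K(h))\le(\operatorname{mis}(E,K(h))-3)_+$.*

For the second subroutine, fix linear coordinates in which $E$ is the unit Euclidean ball. Let $|\cdot|_E$ be the maximum norm in these coordinates.

> **Algorithm 2: Certify$(\mathcal L,\lambda,h,E)$**
>
> 1. While fewer than $n$ cuts have been made, query a probe point $\nu$ of $P$ that maximizes $|\nu-\lambda|_E$. If $\nu\in C$, go to step 2. Otherwise cut.
> 2. While fewer than $n$ cuts have been made in total, query the centroid of $P$. If the slope is zero, go to step 3. Otherwise cut.
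> 3. Let $\lambda'$ be a queried point with the largest value of $d$. Let $y_1,y_2,\dots$ be all the oracle answers. By linear programming, find probability weights $\alpha_i$ minimizing $\max_{\mu\in\Delta}\sum_i\alpha_i\mathcal L(y_i,\mu)$.
>
> Return $(z',\lambda')$, where $z'=\sum_i\alpha_iy_i$.

**Lemma 4.** *Certify makes at most $n+2$ queries. If $\operatorname{mis}(E,K(h))=0$, its output has gap at most $h/4$.*

Both lemmas are proved in Appendix B.

**The Main Idea.** We keep an ellipsoid $E_i$ for each scale $h_i=4B\cdot2^{-i}$, from $h_0$ down to a working scale $h_j$ that bounds the current gap. A sudden change in the loss can raise the gap to any coarser scale. The coarse ellipsoids must therefore stay accurate while they are not in use, although we can refresh only a constant number at a time. We advance a clock by $h_j$ at each stage, and refresh $E_i$ about once per $h_i$ units of clock time.

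Let $k\ge1$ be the number of oracle calls allowed per round, and put $\ell=\lceil N/k\rceil$. Block $s$ consists of the $\ell$ rounds starting at $t_s=(s-1)\ell+1$. Stage $s$ is computed during block $s$ from the functions of round $t_s$, and its output is played in block $s+1$. Put
$$\sigma=2\ell\delta,\qquad\mathcal L_s=\mathcal L[t_s,\sigma],\qquad\mathcal A_s=\mathcal L[t_s,G],\qquad\gamma=-\bar g_1(x_1).$$
We use $\mathcal L_s$ to track the optimum and $\mathcal A_s$ to maintain a strictly feasible *anchor* point.

> **Algorithm 3: Safe Multiscale Dual Tracking**
>
> Play $x_1$ in block 1. Set $(z,\lambda)=(x_1,0)$, $j=0$ and $\tau=0$. Let $A$ and $E_0$ be the Euclidean ball of radius $18B/\gamma$. For $s=1,2,\dots$:
> 1. *Anchor.* Set $A\leftarrow\text{Reshape}(\mathcal A_s,0,h_0,A)$. Of $x_1$ and the primal output of $\text{Certify}(\mathcal A_s,0,h_0,A)$, let $w$ be the one with smaller $\bar g_{t_s}$.
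> 2. *Scale.* Compute the gap $\hat\Gamma_s$ of $(z,\lambda)$ in $\mathcal L_s$. If $\hat\Gamma_s>h_0$, set $(z,\lambda)=(w,0)$ and $j=0$. Otherwise replace $j$ by the largest $i\in\{0,\dots,j+1\}$ with $h_i\ge\hat\Gamma_s$. If $j$ increased, set $E_j\leftarrow E_{j-1}$.
> 3. *Clock.* Take the unique integer multiple of $h_j$ in $(\tau,\tau+h_j]$. Let $i^*$ be the least $i\ge0$ for which this number is an integer multiple of $h_i$. Set $\tau\leftarrow\tau+h_j$.
> 4. *Refresh.* For $i\in\{i^*,j\}$, set $E_i\leftarrow\text{Reshape}(\mathcal L_s,\lambda,h_i,E_i)$.
> 5. *Improve.* Replace $(z,\lambda)$ by the output of $\text{Certify}(\mathcal L_s,\lambda,h_j,E_j)$ if that lowers the gap.
> 6. *Play.* Let $u=(\bar g_{t_s}(z)+\sigma)_+$ and $\alpha=u/(u+G/4)$. Play $\hat x_s=(1-\alpha)z+\alpha w$ throughout block $s+1$.

A stage makes at most $3(n+m+1)+2(n+2)+1=N$ oracle calls, so it fits in one block. It needs one evaluation of $(f_{t_s},g_{t_s})$ per call and a constant number of further evaluations. All geometric computations take place in $\mathbb R^m$, and we do not count their cost. For $m=1$ they are elementary operations on intervals.

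### 3.3 Safety Guarantees

Let $H=-\min_i\min_xg_{1,i}(x)$, so that $H\ge\max\{G,\gamma\}$. We analyze Algorithm 3 under the condition
$$\gamma\ge G/2,\qquad4(2+\chi)\,\ell\delta\le G,\qquad\text{where }\chi=\log_q(H/\gamma).\tag{3}$$
In particular $\sigma\le G/4$. The algorithm does not use $H$. For one constraint, Theorem 3 will remove (3) altogether.

**Lemma 5.** *For every $c\in[0,G]$, the ball of radius $18B/\gamma$ has misfit at most $\chi$ to the level set $K(h_0)$ of $\mathcal L[1,c]$.*

The proof is in Appendix B.

**Lemma 6.** *Under (3), the anchor of every stage $s$ satisfies $\bar g_{t_s}(w)+\sigma\le-G/4$.*

*Proof.* By (1), $0\in K(h_0)$, so the calls in step 1 are valid. After subtracting $\min f_{t_s}$ from each $\mathcal A_s$, consecutive ones differ by at most $B+\Lambda\ell\delta\le2B$. By Lemma 1(c), the misfit of $A$ grows by at most $1$ between stages. Lemmas 3 and 5 then show that it is at most $(\chi-2s)_+$ after the Reshape call of stage $s$.

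Suppose $s\ge\chi/2$. Then Lemma 4 applies, and by (1) the primal output $w'$ satisfies
$$f_{t_s}(w')+\Lambda(\bar g_{t_s}(w')+G)\le d^*+h_0/4\le\min f_{t_s}+2B.$$
Thus $\bar g_{t_s}(w')\le-G/2$, which suffices because $\sigma\le G/4$.

If $s<\chi/2$, then $\bar g_{t_s}(x_1)+\sigma\le-G/2+(s+1)\ell\delta\le-G/4$ by (3). ∎

Let $F_s$, $d_s$ and $K_s$ refer to $\mathcal L_s$. Let $(z_s,\lambda_s)$ be the pair at the end of stage $s$, and let $\Gamma_s$ be its gap.

**Theorem 1.** *Under Assumptions 1–5 and (3), Algorithm 3 is safe. Moreover, $f_{t_s}(\hat x_s)\le F_s(z_s)$ for every $s$.*

*Proof.* In block 1 we have $\bar g_t(x_1)\le-G/2+\ell\delta\le0$. By convexity and Lemma 6,
$$\bar g_{t_s}(\hat x_s)+\sigma\le(1-\alpha)u-\alpha G/4=0.$$
Every round $t$ of block $s+1$ has $t-t_s<2\ell$, so $\bar g_t(\hat x_s)\le-\sigma+2\ell\delta=0$. Finally,
$$f_{t_s}(\hat x_s)\le f_{t_s}(z_s)+\alpha B\le f_{t_s}(z_s)+\Lambda u=F_s(z_s).\qquad∎$$

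Safety thus holds whether or not the ellipsoids $E_i$ are accurate.

### 3.4 Bounding the Regret

#### 3.4.1 Duality Gap Analysis

Let $j_s$ and $\tau_s$ be the values of $j$ and $\tau$ after stage $s$, and put $\theta_s=h_{j_s}$. By Lemma 6, the pair $(w,0)$ has gap at most $B$ in $\mathcal L_s$. So in both cases of step 2, the resulting pair has gap at most $\theta_s$. Hence $\lambda\in K_s(h_i)$ for all $i\le j_s$, the calls in steps 4 and 5 are valid, and $\Gamma_s\le\theta_s$.

Put $\mathcal L_0=\mathcal L_1$ and $v_s=\|\mathcal L_s-\mathcal L_{s-1}\|_\infty$. For the analysis only, define the *backlog*
$$W_0=\chi h_0,\qquad W_s=(W_{s-1}+2v_s-\theta_s)_+ .$$
The next lemma shows that this single number controls the misfit at every scale. As a result, the variation is charged once, and the number of scales does not enter the bound.

**Lemma 7.** *If $W_s=0$, then $\Gamma_s\le\theta_s/4$.*

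*Proof.* Call every integer multiple of $h_0$ a *tick* of scale $0$. For $i\ge1$, the ticks of scale $i$ are the odd multiples of $h_i$, including the negative ones. Let $\operatorname{age}_i(\tau)\in[0,2h_i)$ be the distance from $\tau$ back to the last tick of scale $i$ at or before $\tau$.

We prove by induction that, at the end of stage $s$,
$$h_i\operatorname{mis}(E_i,K_s(h_i))\le W_s+\operatorname{age}_i(\tau_s)\qquad\text{for all }i\le j_s,\tag{4}$$
and that the age term can be dropped if $E_i$ was refreshed in stage $s$. For $s=0$, this is Lemma 5.

*Existing scales.* Let $i\le\min\{j_{s-1},j_s\}$. By the induction hypothesis and Lemma 1(c), just before step 4 we have
$$h_i\operatorname{mis}(E_i,K_s(h_i))\le W_{s-1}+2v_s+\operatorname{age}_i(\tau_{s-1})\le W_s+\theta_s+\operatorname{age}_i(\tau_{s-1}).\tag{5}$$
Since $\theta_s\le h_i$, the right side is at most $W_s+3h_i$. If $E_i$ is refreshed, Lemma 3 lowers this bound to $W_s$.

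If $E_i$ is not refreshed, then $(\tau_{s-1},\tau_s]$ contains no tick of scale $i$. Indeed, such a tick would be the unique multiple of $\theta_s$ in that interval, which would give $i^*=i$. Thus $\operatorname{age}_i(\tau_s)=\operatorname{age}_i(\tau_{s-1})+\theta_s$, and (5) gives (4).

*A new scale.* Let $i=j_s=j_{s-1}+1$. Then $E_i$ is a copy of $E_{i-1}$, and $\theta_s=h_{i-1}/2$. By (5) at scale $i-1$ and Lemma 1(b), before step 4 we have
$$\operatorname{mis}(E_i,K_s(h_i))\le\frac{W_s}{h_{i-1}}+\frac12+2+\frac12\le\frac{W_s}{h_i}+3.$$
This ellipsoid is refreshed, so Lemma 3 completes the induction.

The ellipsoid $E_{j_s}$ is refreshed in every stage. If $W_s=0$, its misfit in step 5 is therefore zero, and Lemma 4 applies. ∎

**Lemma 8.** *For every $S\ge1$,*
$$\sum_{s=1}^S\Gamma_s\le(2+6\chi)B+5\sum_{s=1}^Sv_s .$$

*Proof.* All sums run over $s\le S$. Put
$$\Sigma=\sum_s\theta_s,\qquad\Sigma^+=\sum_{s:\,W_s>0}\theta_s,\qquad\bar v=\sum_sv_s .$$
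The quantity $W_{s-1}+2v_s-W_s$ is always nonnegative, and it equals $\theta_s$ when $W_s>0$. Summing it gives
$$\Sigma^+\le W_0+2\bar v.\tag{6}$$

For $s\ge2$, step 2 ensures that $\theta_s=\theta_{s-1}/2$ or $\theta_s<2\hat\Gamma_s$. Also, $\hat\Gamma_s\le\Gamma_{s-1}+2v_s$. Lemma 7 and the bound $\Gamma_{s-1}\le\theta_{s-1}$ now give
$$\theta_s\le\tfrac12\theta_{s-1}+\tfrac32\theta_{s-1}\mathbb 1[W_{s-1}>0]+4v_s .$$
Summing, with $\theta_1\le h_0$, yields $\Sigma\le2h_0+3\Sigma^++8\bar v$. By Lemma 7 and (6),
$$\sum_s\Gamma_s\le\tfrac14\Sigma+\tfrac34\Sigma^+\le\tfrac12h_0+\tfrac32\Sigma^++2\bar v\le\tfrac12h_0+\tfrac32W_0+5\bar v .$$
Substituting $h_0=4B$ and $W_0=4B\chi$ proves the claim. ∎

#### 3.4.2 Regret Guarantees

**Theorem 2 (several constraints).** *Let $m,k\ge1$ and $\ell=\lceil N/k\rceil=O(1+m\log(2m)/k)$. Under Assumptions 1–5 and (3), Algorithm 3 makes at most $k$ weak oracle calls per round, is safe, and satisfies*
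$$\mathcal R_f(T)\le\ell\Big((3+6\chi)B+9V_{f,T}+36\hat\lambda V_{g,T}\Big).$$

*Proof.* Block 1 costs at most $\ell B$. Let $t$ lie in block $s+1$. Then $\bar g_{t_s}(x_t^*)+\sigma\le4\ell\delta$, so Theorem 1 gives
$$f_{t_s}(\hat x_s)\le\Gamma_s+d_s(\lambda_s)\le\Gamma_s+\mathcal L_s(x_t^*,\lambda_s)\le\Gamma_s+f_{t_s}(x_t^*)+4\Lambda\ell\delta .$$
Consequently,
$$f_t(x_t)-f_t(x_t^*)\le\Gamma_s+4\Lambda\ell\delta+2\sum_{r=t_s+1}^t\|f_r-f_{r-1}\|_\infty .$$
Each index $r$ appears for at most $2\ell$ values of $t$. Summing over $t$,
$$\mathcal R_f(T)\le\ell\Big(B+\sum_s\Gamma_s+4\Lambda V_{g,T}+4V_{f,T}\Big).$$
Now apply Lemma 8, using $\sum_sv_s\le V_{f,T}+\Lambda V_{g,T}$ and $\Lambda=4\hat\lambda$. ∎

We can now prove the main result.

**Theorem 3 (one constraint).** *Let $m=1$, so that $N=431$. Under Assumptions 1–5 alone, there is a deterministic algorithm that makes at most one weak oracle call per round, is safe, and satisfies*
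$$\mathcal R_f(T)\le N\big(7B+9V_{f,T}+36\hat\lambda V_{g,T}\big).$$

*Proof.* For $\lambda>0$, comparing $O_t(\lambda)$ with a minimizer of $g_t$ gives
$$g_t(O_t(\lambda))\le\min g_t+B/\lambda.\tag{7}$$

*Fast drift: $\delta>G/(10N)$.* Play $x_1$, and then $x_{t+1}=O_t(B/(G-\delta))$. By (7), $g_t(x_{t+1})\le-\delta$, so the algorithm is safe. Its regret is at most $BT\le10N\hat\lambda V_{g,T}$.

*Slow drift: $\delta\le G/(10N)$.* Play $x_1$ and compute $x_2=O_1(\Lambda)$. Run Algorithm 3 with $k=1$ from round 2, with starting point $x_2$. For this run, $H=-\min g_2\ge G$. By (7) and Assumption 2,
$$g_2(x_2)\le-H+G/4+2\delta\le-H/2 .$$
Thus $\gamma\ge H/2\ge G/2$ and $\chi\le\log_42=1/2$, so (3) holds. Apply Theorem 2 and add $B$ for round 1. ∎

The numerical constants are large, and we have not optimized them.

## 4 LOWER BOUNDS

Any algorithm has regret at most $BT$. The next result therefore shows that Theorem 3 is optimal, up to a universal constant, in all parameters simultaneously.

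**Theorem 4.** *Fix $B>0$, $G>\delta\ge0$, $V_{f,T}\ge0$ and $T$. Consider the instances on $\mathcal X=[-1,1]$ that satisfy Assumptions 1–5, have one affine constraint, and have $B$-Lipschitz losses with $B/4\le f_t''\le B$. Suppose a possibly randomized algorithm, with full knowledge of past functions, is almost surely safe on all of them. Then on one of them,*
$$\mathbb E\,\mathcal R_f(T)\ge\tfrac1{45}\min\{BT,\ B+V_{f,T}+\hat\lambda V_{g,T}\}.$$

These instances have the smoothness and strong convexity required by Hamoud et al. (2025), so Theorems 3 and 4 also settle their question about lower bounds.

With many constraints, a limited number of oracle calls carries an additional cost.

**Theorem 5.** *Fix $B,G,\delta,V_{f,T}$ as above, and integers $m,k,Q\ge1$. Let $L=\lfloor m/(4k)\rfloor$, and suppose $2\le L\le T$ and $L\delta\le2G$. There is a set $\mathcal X$ with the following property. Consider a deterministic algorithm that is safe under Assumptions 1–5. Suppose it learns about the functions only through their values at its actions, $k$ weak oracle calls per round, and $Q$ further evaluations per round. Then on some instance with $m$ linear constraints and $\gamma=H=G$,*
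$$\mathcal R_f(T)\ge\tfrac1{512}\min\{BT,\ L(B+V_{f,T}+\hat\lambda V_{g,T})\}.$$

Both proofs are in Appendix C. Together they show that, for bounded $\chi$, Theorem 2 is optimal among deterministic algorithms up to a factor $O(\log(2m))$. It is optimal up to a constant when $k\ge m\log(2m)$.

## 5 CONCLUSION

The minimax regret of safe OCO with a slowly changing constraint is linear in the variation. One Lagrangian minimization per round attains it. Smoothness, strong convexity and exact constrained solves can improve the worst case by at most a universal constant. For $m$ constraints, a factor $\log(2m)$ remains between our bounds, and we have not shown that the initial term $\chi B$ is necessary. Extending the guarantees to noisy function values is also open.

## A Proofs of Section 2

### A.1 Proof of Lemma 1: Stability of the Level Sets

If $\lambda\in K(\alpha h)$, concavity gives $d(\lambda^*+(\lambda-\lambda^*)/\alpha)\ge d^*-h$. This proves (a).

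Suppose each of two bodies $K,K'$ lies in a translate of $\alpha$ times the other, where $\alpha\ge1$. Then $K'-K'\subseteq\alpha(K-K)$ and $\rho(K)\le\alpha\rho(K')$. Hence
$$\operatorname{mis}(E,K')\le\operatorname{mis}(E,K)+\log_q\alpha.$$
For (b), part (a) allows $\alpha=2$, and $q\ge4$.

For (c), the dual functions differ by at most $v$ after a constant shift. So $K'(h)\subseteq K(h+2v)$ and $K(h)\subseteq K'(h+2v)$. Part (a) allows $\alpha=1+2v/h$, and $\log_q\alpha\le2v/h$. ∎

### A.2 Proof of Lemma 2: Volume Reduction

We use the theorem of Grünbaum (1960): a hyperplane through the centroid of a body leaves at least a fraction $1/e$ of its volume on each side.

The point $\pi_P(p)$ is the centroid of $\frac m{m+1}P+\frac1{m+1}p$. This set lies in $P$ and has volume $(\frac m{m+1})^m\operatorname{vol}(P)\ge\operatorname{vol}(P)/e$. Each cut therefore removes at least a fraction $e^{-2}$ of the volume of $P$. After $n$ cuts, $\rho(P)$ has been multiplied by at most $\exp(-n/(e^2m))\le q^{-8}$. ∎

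## B Proofs of Section 3

In B.1 and B.2, write $K=K(h)$ and $P_0=\Delta\cap(\lambda+q^3E)$. Since $C\subseteq K(2h)$, Lemma 1(a) gives
$$\rho(C)\le2\rho(K),\qquad C-C\subseteq2(K-K).\tag{8}$$
If a queried point $\nu$ lies outside $C$, then (2) gives $\langle b,\mu-\nu\rangle>0$ for all $\mu\in C$. Its slope is therefore nonzero, and its cut removes no point of $C$.

### B.1 Proof of Lemma 3: Reshape

Apart from the query at $\lambda$, each query causes a cut or increases $r$. This gives the query count. Let $\varepsilon=\operatorname{mis}(E,K)$ and $\varepsilon'=(\varepsilon-3)_+$, and let $P$ be the final body.

*Containment.* The set $\lambda+q^{-\varepsilon'}(K-\lambda)$ lies in $K\subseteq C$, by convexity. It also lies in $\lambda+q^{\varepsilon-\varepsilon'}E\subseteq\lambda+q^3E$. So it lies in $P_0$ and survives every cut. Therefore
$$q^{-\varepsilon'}(K-K)\subseteq P-P\subseteq2mJ=E'.$$

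*Volume.* We have $\rho(E')\le2m\rho(P)\le q\rho(P)$. If $n$ cuts were made, Lemma 2 gives
$$\rho(E')\le q\cdot q^{-8}\cdot q^3\rho(E)\le q^{\varepsilon-1}\rho(K)\le q^{3+\varepsilon'}\rho(K).$$

Otherwise $r=m$. Let $\omega_i>0$ be the width, in direction $u_i$, of the body at the time $\nu_i$ was chosen. Over the probe points $\nu$ of that body, $\langle u_i,\nu\rangle$ fills an interval of length $\omega_i/(m+1)$. Hence $|\langle u_i,\nu_i-\lambda\rangle|\ge\omega_i/q$.

Let $U$ be the matrix with rows $u_i$, and $Z$ the matrix with columns $\nu_i-\lambda$. By the choice of the $u_i$, the product $UZ$ is triangular. Thus $|\det U|\,|\det Z|\ge q^{-m}\prod_i\omega_i>0$. The image of the final body $P$ under $U$ lies in a box with side lengths $\omega_i$, so
$$\operatorname{vol}(P)\le\frac{\prod_i\omega_i}{|\det U|}\le q^m|\det Z|\le q^m\,m!\operatorname{vol}(C).$$
The last step holds because $C$ contains the simplex with vertices $\lambda,\nu_1,\dots,\nu_m$. By (8), $\rho(P)\le2mq\,\rho(K)\le q^2\rho(K)$, and so $\rho(E')\le q^3\rho(K)$.

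In both cases, $\operatorname{mis}(E',K)\le\varepsilon'$. ∎

### B.2 Proof of Lemma 4: Certify

There is one query at $\lambda$, at most one query in step 1 that lands in $C$, and at most $n$ other queries.

Let $\hat d(\mu)=\min_i\mathcal L(y_i,\mu)$. This function is concave and satisfies $\hat d\ge d$. Let $\mu^*$ maximize it on $\Delta$. By convexity in $x$ and linear programming duality,
$$F(z')\le\max_{\mu\in\Delta}\sum_i\alpha_i\mathcal L(y_i,\mu)=\hat d(\mu^*).$$
It suffices to prove $\hat d(\mu^*)\le d(\lambda')+h/4$. If step 2 found a zero slope, (2) gives $\hat d\le d(\lambda')$ everywhere, and we are done. So assume that $n$ cuts were made.

Zero misfit gives $K\subseteq P_0$ and $\rho(P_0)\le q^6\rho(K)$. By Lemma 2, the final body satisfies
$$\rho(P_{\rm end})\le q^{-2}\rho(K)\le\rho(K)/16.\tag{9}$$
By (2), any point $\mu$ removed by a cut at $\nu$ satisfies
$$\hat d(\mu)<d(\nu).\tag{10}$$

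*The point $\mu^*$ lies in $P_0$.* The cuts of step 1 preserve $K$, so by (9) there are fewer than $n$ of them. Step 1 therefore ends at a probe point $\nu\in C$. Let $P_1$ be the body at that time, and note that $\lambda\in P_1$.

By (8), $\nu-\lambda\in2E$, so $|\nu-\lambda|_E\le2$. By the choice of $\nu$, the same bound holds for every probe point of $P_1$. For $p\in P_1$, it follows that
$$|p-\lambda|_E=(m+1)\,|\pi_{P_1}(p)-\pi_{P_1}(\lambda)|_E\le2q.$$
Thus $P_1\subseteq\lambda+2q\sqrt m\,E$. Since $2q\sqrt m<q^3$, the body $P_1$ does not meet the boundary of $\lambda+q^3E$.

On the segment from $\lambda$ to $\mu^*$, concavity gives $\hat d\ge d(\lambda)$. Step 1 cuts only at points $\nu$ with $d(\nu)<d(\lambda)$, so by (10) it removes no point of this segment. If $\mu^*\notin P_0$, the segment would contain a point of $P_0$ on the boundary of $\lambda+q^3E$. That point would lie in $P_1$, a contradiction.

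*The value at $\mu^*$.* Suppose $\hat d(\mu^*)>d(\lambda')+h/4$. The set $\frac45\mu^*+\frac15K$ lies in $P_0$. On it, concavity gives
$$\hat d\ge\tfrac45\hat d(\mu^*)+\tfrac15(d^*-h)>d(\lambda').$$
By (10), no cut removes any of its points. Then $\rho(P_{\rm end})\ge\rho(K)/5$, which contradicts (9). ∎

### B.3 Proof of Lemma 5: The Initial Ellipsoid

Let $E$ be the ball, and let $\lambda\in K(h_0)$. By (1),
$$\min f_1-4B\le d(\lambda)\le f_1(x_1)-(\gamma-G)\|\lambda\|_1 .$$
So $(\gamma-G)\|\lambda\|_1\le5B$. Adding $G\|\lambda\|_1\le4B$ gives $\|\lambda\|_1\le9B/\gamma$. Hence $K(h_0)-K(h_0)\subseteq E$.

In the other direction, $d(\lambda)\ge\min f_1-H\|\lambda\|_1$ on $\Delta$. By (1) and $H\ge G$, the set $K(h_0)$ contains the simplex $\{\lambda\ge0:\|\lambda\|_1\le3B/H\}$. Thus $\rho(K(h_0))\ge3B/(mH)$. Since $\rho(E)\le36B/\gamma$,
$$\frac{\rho(E)}{\rho(K(h_0))}\le\frac{12mH}{\gamma}\le q^{3+\chi}.\qquad∎$$

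## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 4

We give three distributions over instances. In each of them, $-1$ is a safe starting point.

*Constraint variation.* Let $f_t(x)=\frac B8(x-2)^2$ and $g_t(x)=Gx-\xi_t\delta$, where the $\xi_t$ are independent and uniform on $\{0,1\}$. Since $x_t$ is independent of $\xi_t$, safety forces $x_t\le0$ almost surely. The comparator is $x_t^*=\xi_t\delta/G$. For $u\in[0,1]$ we have $f_t(0)-f_t(u)\ge3Bu/8$. The expected regret is therefore at least $\frac3{16}\hat\lambda V_{g,T}$.

*Loss variation.* Suppose $V_{f,T}>0$. Let $g_t\equiv-G$ and
$$f_t(x)=\tfrac B3\big(x^2+\xi_tr^2\sin(x/r)\big),\qquad r=\min\Big\{1,\sqrt{\tfrac{3V_{f,T}}{2BT}}\Big\},$$
where the $\xi_t$ are independent uniform signs. These losses have range at most $B$, are $B$-Lipschitz, and satisfy $B/3\le f_t''\le B$. Their total variation is at most $2Br^2T/3\le V_{f,T}$. We have $\mathbb Ef_t(x_t)\ge0$, whereas
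$$f_t(-\xi_tr/2)=\tfrac B3r^2\big(\tfrac14-\sin\tfrac12\big)\le-Br^2/15 .$$
The expected regret is at least $\min\{BT/15,\ V_{f,T}/10\}$.

*Initial cost.* Use the previous construction with $r=1$ and a single random sign for all rounds. The variation is zero. Round 1 costs at least $B/15$ in expectation, and later rounds have nonnegative regret.

The largest of the three bounds is at least their average, which proves the theorem. ∎

### C.2 Proof of Theorem 5

We combine a sparsity argument, as in Jaggi (2013), with a resisting oracle (Nemirovski and Yudin, 1983).

*The instance.* Let $\mathcal X$ consist of the points $x=(\alpha_0,\dots,\alpha_m,y_1,\dots,y_m)$, where $\alpha$ is a probability vector, $y_i\in\mathbb R^{(Q+1)T+1}$, and $\|y_i\|_2\le\alpha_i$. Divide time into phases of $L$ rounds. Phase $p$ has unit vectors $u_{p,1},\dots,u_{p,m}$, chosen below. Put $\phi_p(x)=\sum_i\langle u_{p,i},y_i\rangle$, so that $|\phi_p(x)|\le1-\alpha_0$.

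If round $t$ has position $j\in\{0,\dots,L-1\}$ in phase $p$, let $a_t=\delta\min\{j,L-j\}\le G$ and
$$f_t(x)=\tfrac B2\alpha_0-\beta\phi_p(x),\qquad g_{t,i}(x)=G(m\alpha_i-\alpha_0)-a_t\phi_p(x),\qquad\beta=\min\Big\{\frac B4,\frac{LV_{f,T}}{2T}\Big\}.$$
The losses have range at most $B$. They change only between phases, each time by at most $2\beta$, so Assumption 3 holds. The constraints change by at most $\delta$ per round. This includes phase boundaries, where $a_t$ goes from $\delta$ to $0$. The point with $\alpha_0=1$ serves as the Slater point and the starting point, and $\gamma=H=G$.

*The oracle.* In phase $p$, the Lagrangian is minimized either at the point with $\alpha_0=1$, or at a point with $\alpha_i=1$ and $y_i=u_{p,i}$. The minimizing index does not depend on the unit vectors. The adversary fixes $u_{p,i}$ when an oracle answer first needs it, or at the end of the game if none does. It chooses $u_{p,i}$ orthogonal to the $y_i$-components of all points played or evaluated so far, which the dimension permits. Until then, it reports values as if $\langle u_{p,i},y_i\rangle=0$. All answers agree with the final instance, so the algorithm is safe on that instance.

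*The regret of one round.* A feasible point satisfies $Gm\alpha_i\le G\alpha_0+a_t(1-\alpha_0)\le G$. Hence $\alpha_i\le1/m$ for $i\ge1$. When $x_t$ is played, at most $kL\le m/4$ vectors of the current phase have been fixed. Therefore $\phi_p(x_t)\le1/4$.

Averaging the $m$ constraints gives $\alpha_0\ge\frac12-a_t\phi_p(x)/(2G)$. So every feasible point satisfies
$$f_t(x)\ge\tfrac B4-\big(\beta+\tfrac14\hat\lambda a_t\big)\phi_p(x).\tag{11}$$
Let $\zeta=G/(2G-a_t)\in[\frac12,1]$. Consider the point with $\alpha_0=1-\zeta$, $\alpha_i=\zeta/m$ and $y_i=\alpha_iu_{p,i}$. All its constraints equal zero, it has $\phi_p=\zeta$, and it attains equality in (11). Thus
$$f_t(x_t)-f_t(x_t^*)\ge\tfrac14\big(\beta+\tfrac14\hat\lambda a_t\big).$$

*Summation.* Over a complete phase, $\sum_ta_t=\delta\lfloor L^2/4\rfloor\ge\delta L^2/8$. There are at least $T/(2L)$ complete phases, so
$$\mathcal R_f(T)\ge\min\Big\{\frac{BT}{16},\frac{LV_{f,T}}8\Big\}+\frac{L\hat\lambda V_{g,T}}{256}.$$

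For a second instance, use a single phase of length $T$ with $a_t=0$ and $\beta=B/4$. It has no variation. By the same argument, each of its first $L$ rounds costs at least $B/16$. Later rounds have nonnegative regret because the algorithm is safe. Its regret is thus at least $LB/16$.

The larger of the two bounds is at least their average, which proves the theorem. ∎
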